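\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\se}{{\star}\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Arank}{Arank}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Restricted Singular Value Decomposition of Dual Quaternion Matrix Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ling, Ma and Wei derived a restricted singular value decomposition (SVD) of a dual quaternion matrix triplet $(A,B,C)$ from two quotient SVDs. We give a short proof that assumes only standard facts about quaternion matrices and uses no quotient SVD or CS decomposition. Once infinitesimal rows and columns are removed, three block eliminations split the triplet into a summand with $A=I$ and a summand with identity matrices in place of $B$ and $C$. Ordinary SVDs then finish the proof. As in the original theorem, the two non-unitary factors may be singular; our decomposed blocks have the largest possible size. We also show by a $1\times1$ example that the variant stated by those authors with nonsingular factors needs two additional infinitesimal blocks, and we prove the corrected variant. The same tools give a short proof of their product-product SVD.
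\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual quaternions go back to Clifford \cite{Clifford}. They encode a rotation and a translation in one algebraic object, which accounts for their use in robotics and computer graphics. Their matrix theory has to cope with a nilpotent element $\epsilon$, so a nonzero entry need not be a usable pivot. Qi and Luo \cite{QL} showed that the singular value decomposition (SVD) nevertheless survives, with some singular values possibly infinitesimal.

For real and complex matrices, the SVD has several extensions to triplets. The restricted SVD (RSVD) is due to Zha \cite{ZhaR}. De Moor and Golub \cite{DG} studied its structure and applications, and Zwaan \cite{Zwaan} discusses its computation. The product-product SVD (PPSVD) is also due to Zha \cite{ZhaP}. Both belong to a family of decompositions for chains of matrices \cite{DV}.

Ling, Ma and Wei \cite{LMW} carried these two decompositions over to dual quaternions. Their proof of the RSVD \cite[Theorem 4.1]{LMW} is the only earlier one we know in this setting. It applies the quotient SVD twice and then repairs the resulting blocks with elementary and unitary transformations. The quotient SVD comes from a companion paper \cite{LMWpair}, which prepares for it by developing Householder, QR and CS decompositions.

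The proof given here needs none of this machinery. It rests on two observations.
\begin{itemize}
\item If $A=\diag(I,E\epsilon)$, making $B$ and $C$ block diagonal disturbs $A$ only by multiples of $\epsilon$. Repairing $A$ disturbs $B$ and $C$ only by multiples of $\epsilon$. Repairing these once more disturbs $A$ by multiples of $\epsilon^2=0$. Three eliminations therefore split the triplet exactly.
\item Up to a unitary factor on the left, the shape $M=\diag(I,E\epsilon)$ is equivalent to the identity $M^*M=\diag(I,0)$. This identity is visibly preserved by the triangular transformations we use, so the unitary factor can be chosen once, at the end.
\end{itemize}

The statement of \cite[Theorem 4.1]{LMW} allows singular transformation matrices and does not prescribe the block sizes, so, read literally, it is satisfied by zero transformation matrices. We prove it with blocks of the largest possible size. The variant with nonsingular transformation matrices, \cite[Theorem 4.2]{LMW}, is false as printed (Example~\ref{ex:counter}), and we prove a corrected form. We also prove the PPSVD of \cite[Theorem 5.1]{LMW}.

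Several ingredients are borrowed, although all are proved below. Lemma~\ref{lem:gram} is essentially \cite[Lemma 3.2]{LMWpair}, and Lemma~\ref{lem:svd} is the theorem of Qi and Luo. Lemma~\ref{lem:stair} adapts the usual staircase reduction for product SVDs \cite{DeMoor,DV}; a product SVD of dual quaternion pairs appears in \cite{LMWpair}. We attribute to De Moor and Golub \cite{DG} the idea of reaching the complex RSVD through an SVD of $A$ and a product SVD. The final scaling is the one used in \cite{LMW}, after \cite{ZhaR}. Our contribution is the splitting argument and the way the Gram matrix is used to dispense with unitary corrections.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:svd} reduces a single matrix. The RSVD is proved in Section~\ref{sec:rsvd} and the PPSVD in Section~\ref{sec:ppsvd}. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

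\section{Dual quaternion matrices and their Gram matrices}\label{sec:pre}

We take for granted the following facts about quaternion matrices; see \cite{Zhang}. Rank has its usual properties. Orthonormal columns can be completed to a unitary matrix. A Hermitian matrix is unitarily similar to a real diagonal matrix. Every matrix is unitarily equivalent to $\diag(D,0)$ with $D$ real, diagonal and positive definite (the quaternion SVD).

A dual quaternion matrix $M\in\DQ^{m\times n}$ is a sum $M=M_\st+M_\inp\epsilon$ of quaternion matrices, where $\epsilon$ is central and $\epsilon^2=0$. Its conjugate transpose is $M^*=M_\st^*+M_\inp^*\epsilon$. It is \emph{infinitesimal} if $M_\st=0$ and \emph{appreciable} otherwise, and its \emph{appreciable rank} is $\Arank M=\rank M_\st$. A product of two infinitesimal matrices is zero. A square matrix $M$ is nonsingular exactly when $M_\st$ is, with inverse $M_\st^{-1}-M_\st^{-1}M_\inp M_\st^{-1}\epsilon$. It is \emph{unitary} if $M^*M=I$, and then $M^{-1}=M^*$.

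Dual numbers $a+b\epsilon$, with $a,b$ real, are central and are ordered lexicographically. A smooth function on $(0,\infty)$ extends to dual numbers with $a>0$ by
\begin{equation}\label{eq:f}
f(a+b\epsilon)=f(a)+f'(a)b\epsilon .
\end{equation}
This extension respects sums, products and quotients. It preserves order if $f'>0$ and reverses order if $f'<0$. For a column $x$, the product $x^*x$ is a dual number with standard part $x_\st^*x_\st$. Hence it is zero if $x$ is infinitesimal, and otherwise it has a square root with positive standard part.

Blocks may be rectangular or empty, also inside $\diag(\cdots)$. The symbol $\star$ stands for an unspecified block and $\se$ for an unspecified infinitesimal block. We write $J_i$ for a square matrix $\diag(I_i,0)$. A square diagonal matrix is called \emph{positive} if its diagonal entries are dual numbers with positive standard parts. A quaternion matrix is called \emph{row-orthogonal} if it equals $\diag(D,0)W$ with $D$ real and positive and $W$ unitary.

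\begin{lemma}\label{lem:gram}
If $M^*M=\diag(\Sigma^2,0)$ with $\Sigma$ positive, then $VM=\diag(\Sigma,E\epsilon)$ for a unitary $V$ and a row-orthogonal $E$.
\end{lemma}

\begin{proof}
Write $M=(X\Sigma,\ M_2)$. Then $X^*X=I$, $X^*M_2=0$, and $M_2$ is infinitesimal. Complete $X_\st$ to a unitary quaternion matrix $(X_\st,Z)$ and put $Y=Z-XX^*Z$. Then $X^*Y=0$. Since $X^*Z$ is infinitesimal, $Y^*Y=I-(X^*Z)^*(X^*Z)=I$. So $(X,Y)$ is unitary, and $(X,Y)^*M=\diag(\Sigma,E\epsilon)$ with $E\epsilon=Y^*M_2$. By the quaternion SVD, a further unitary factor on the left makes $E$ row-orthogonal.
\end{proof}

\section{SVD and staircase form of a dual quaternion matrix}\label{sec:svd}

The first lemma is the existence part of \cite[Theorem 6.1]{QL}. Its proof is the familiar first-order perturbation argument.

\begin{lemma}[SVD]\label{lem:svd}
For every $M$ there are unitary $U,V$ with $UMV=\diag(\Sigma,D\epsilon,0)$, where $\Sigma$ and $D$ are positive and $D$ is real.
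\end{lemma}

\begin{proof}
Let $H=M^*M$. Diagonalize $H_\st$, and then the diagonal block of $H_\inp$ belonging to each eigenvalue of $H_\st$. After this unitary change of the columns of $M$, we have $H_\st=\diag(\lambda_a)$, and $(H_\inp)_{ab}=0$ whenever $a\ne b$ and $\lambda_a=\lambda_b$. Set $K_{ab}=(H_\inp)_{ab}/(\lambda_b-\lambda_a)$ if $\lambda_a\ne\lambda_b$, and $K_{ab}=0$ otherwise. Then $K^*=-K$, so $W=I+K\epsilon$ is unitary, and
\[
(MW)^*(MW)=H+(H_\st K-KH_\st)\epsilon
\]
is diagonal. Put the appreciable columns of $MW$ first and apply Lemma~\ref{lem:gram}. The unitary right factor of $E$ is absorbed into $V$.
\end{proof}

The diagonal entries of $\Sigma$ are the \emph{appreciable singular values} of $M$. They may be put in any order, and their number is $\Arank M$. The sum of the orders of $\Sigma$ and $D$ is denoted by $\rank M$. Scaling rows or columns gives the form
\begin{equation}\label{eq:smith}
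\diag(I,\ I\epsilon,\ 0),
\end{equation}
with a unitary factor on whichever side we choose and a nonsingular factor on the other. In particular, $(MX)^*(MX)=J_i$ for some nonsingular $X$, where $i=\Arank M$.

Let $\mathcal L_i$ denote the group of nonsingular matrices, of a given order, that have the form $L=\left(\begin{smallmatrix}W&0\\ \star&\star\end{smallmatrix}\right)$ with $W$ unitary of order $i$. Since $L^*J_iL=J_i$,
\begin{equation}\label{eq:inv}
M^*M=J_i\quad\Longrightarrow\quad (ML^{-1})^*(ML^{-1})=J_i\qquad(L\in\mathcal L_i).
\end{equation}

\begin{lemma}[Staircase form]\label{lem:stair}
If $M$ has at least $i$ rows, there are $L\in\mathcal L_i$ and a unitary $U$ such that
\[
LMU=\begin{pmatrix}\Sigma&0\\0&E\epsilon\\0&N\end{pmatrix},
\]
where the first two block rows together have $i$ rows, $\Sigma$ is positive with its entries in any desired order, $E$ is row-orthogonal, and $N$ has the form \eqref{eq:smith}.
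\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:svd} to the first $i$ rows, and clear the entries below $\Sigma$ by row operations. Bring the remaining lower right block to the form \eqref{eq:smith}, using a unitary factor $W$ on the right. This replaces the middle block $\diag(D,0)\epsilon$ by $\diag(D,0)W_\st\epsilon$. All the row operations lie in $\mathcal L_i$.
\end{proof}

\section{Restricted SVD of a dual quaternion matrix triplet}\label{sec:rsvd}

When $B$ and $C$ are nonsingular, the RSVD of $(A,B,C)$ amounts to an SVD of $B^{-1}AC^{-1}$. The following theorem makes no assumption on the three matrices beyond compatible sizes.

\begin{theorem}[RSVD]\label{thm:main}
Let $A\in\DQ^{m\times n}$, $B\in\DQ^{m\times p}$ and $C\in\DQ^{q\times n}$, and put $m_1=\Arank(A,B)$ and $n_1=\Arank\binom AC$. There are $P\in\DQ^{m\times m}$, $Q\in\DQ^{n\times n}$ and unitary $U\in\DQ^{p\times p}$, $V\in\DQ^{q\times q}$ such that
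\begin{equation}\label{eq:main}
PAQ=\begin{pmatrix}\Sigma_A&0\\0&0\end{pmatrix},\qquad
PBU=\begin{pmatrix}\Sigma_B\\0\end{pmatrix},\qquad
VCQ=(\Sigma_C,\ 0),
\end{equation}
where $\Sigma_A$ is $m_1\times n_1$ and
\begin{gather*}
\Sigma_A=\diag(I_{j+k+l},\ I_r,\ S_A,\ \widetilde S_A\epsilon,\ 0_{\hat t\times\hat s}),\\
\Sigma_B=\begin{pmatrix}N&0&0\\ \hat B\epsilon&0&0\\0&S_B&0\\0&0&I_{t+\hat t}\end{pmatrix},\qquad
\Sigma_C=\diag(\hat C\epsilon,\ I_r,\ S_C,\ I_{t+\hat s}).
\end{gather*}
Here $N=\diag(I_j,I_k\epsilon,0)$ has $j+k+l$ rows, $\hat B$ is row-orthogonal with $r$ rows, $\hat C$ is row-orthogonal with $j+k+l$ columns, and $\widetilde S_A$ is real and positive of order $t$. The matrices $S_A=\diag(\alpha_i)$, $S_B=\diag(\beta_i)$ and $S_C=\diag(\gamma_i)$ are positive of order $s$, their entries are less than $1$, and
\begin{equation}\label{eq:abc}
\begin{gathered}
\alpha_i^2+\beta_i^2+\gamma_i^2=1\qquad(1\le i\le s),\\
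\alpha_i\ge\alpha_{i+1},\quad \beta_i\le\beta_{i+1},\quad \gamma_i\ge\gamma_{i+1},\quad
\frac{\alpha_i}{\beta_i\gamma_i}\ge\frac{\alpha_{i+1}}{\beta_{i+1}\gamma_{i+1}}\qquad(1\le i<s).
\end{gathered}
\end{equation}
\end{theorem}

This is \cite[Theorem 4.1]{LMW} with the size of $\Sigma_A$ specified. There, $\hat B$ and $\hat C$ are described by formula (4.12), in terms of intermediate matrices of the proof; row-orthogonality is the shape which that formula gives them.

Call $(A,B,C)$ and $(PAQ,PBU,VCQ)$ \emph{equivalent} if $P,Q$ are nonsingular and $U,V$ are unitary. Thus row operations act on $A$ and $B$ together, and column operations act on $A$ and $C$ together. The direct sum $\oplus$ of triplets is formed by applying $\diag$ to each of the three components.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: removing infinitesimal rows and columns.}
Apply Lemma~\ref{lem:svd} to $(A,B)$ and to $\binom AC$. We get unitary $P_0,Q_0$ such that the last $m-m_1$ rows of $P_0(A,B)$ and the last $n-n_1$ columns of $\binom ACQ_0$ are infinitesimal. Thus
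\begin{equation}\label{eq:border}
P_0AQ_0=\begin{pmatrix}A'&\se\\ \se&\se\end{pmatrix},\qquad
P_0B=\begin{pmatrix}B'\\ \se\end{pmatrix},\qquad CQ_0=(C',\ \se),
\end{equation}
with $A'$ of size $m_1\times n_1$. Deleting infinitesimal rows and columns does not change the appreciable rank, so
\begin{equation}\label{eq:full}
(A',B')_\st\ \text{has full row rank},\qquad \tbinom{A'}{C'}_\st\ \text{has full column rank}.
\end{equation}
We shall show that $(A',B',C')$ is equivalent to $(\Sigma_A,\Sigma_B,\Sigma_C)$, by matrices $P',Q',U,V$ say. Then \eqref{eq:main} holds with $P=\diag(P',0)P_0$ and $Q=Q_0\diag(Q',0)$. We now drop the primes and pass freely to equivalent triplets, which preserves \eqref{eq:full}.

\emph{Step 2: splitting.}
By \eqref{eq:smith} we may assume $A=\diag(I,\se)$. Partition $B=\binom{B_1}{B_2}$ and $C=(C_1,C_2)$ conformally. By \eqref{eq:full}, $(B_2)_\st$ has full row rank and $(C_2)_\st$ has full column rank. We can therefore form
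\[
F=B_1B_2^*(B_2B_2^*)^{-1},\qquad G=(C_2^*C_2)^{-1}C_2^*C_1 .
\]
Perform three eliminations.
\begin{enumerate}
\item[(a)] Subtract $F$ times the second block row from the first, and the second block column times $G$ from the first. This gives
\begin{equation}\label{eq:orth}
B_1B_2^*=0,\qquad C_2^*C_1=0 .
\end{equation}
The second block row and column of $A$ are infinitesimal, so $A_\st$ is still $\diag(I,0)$.
\item[(b)] Use the nonsingular leading block $A_{11}$ as a pivot to make $A=\diag(A_{11},\se)$. The multipliers are infinitesimal, so $B_\st$ and $C_\st$ do not change. Hence the new $B_1B_2^*$ and $C_2^*C_1$ are infinitesimal.
\item[(c)] Repeat (a) with $F$ and $G$ recomputed. This restores \eqref{eq:orth}. Now $F$ and $G$ are infinitesimal and multiply infinitesimal blocks of $A$, so $A$ does not change at all.
\end{enumerate}
By \eqref{eq:smith}, a nonsingular change of the second block row and a unitary change of the columns of $B$ make $B_2=(0,I)$. Then \eqref{eq:orth} forces $B_1=(\star,0)$. In the same way we make $C_2=\binom0I$, which forces $C_1=\binom{\star}{0}$. After the first block row is multiplied by $A_{11}^{-1}$, the triplet has the form
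\begin{equation}\label{eq:split}
(I,\ B_0,\ C_0)\ \oplus\ (E\epsilon,\ I,\ I).
\end{equation}

\emph{Step 3: the two summands.}
In the second summand, the quaternion SVD turns $E$ into $\diag(\widetilde S_A,0_{\hat t\times\hat s})$. Its unitary factors are cancelled in the two identity matrices by the choice of $U$ and $V$.

In the first summand we may replace $(B_0,C_0)$ by $(XB_0,C_0X^{-1})$ for any nonsingular $X$. So we may assume $C_0^*C_0=J_i$. Apply Lemma~\ref{lem:stair} to $B_0$, taking $X=L$. By \eqref{eq:inv} we still have $C_0^*C_0=J_i$, so Lemma~\ref{lem:gram} applies to $C_0$. We obtain
\[
B_0=\begin{pmatrix}\Sigma&0\\0&\hat B\epsilon\\0&N\end{pmatrix},\qquad
C_0=\diag(I_s,\ I_r,\ \hat C\epsilon),\qquad s+r=i,
\]
with $\Sigma=\diag(\tau_1,\dots,\tau_s)$ positive and $\tau_1\le\dots\le\tau_s$. Reverse the order of the blocks in this summand. The whole triplet is now $(\Sigma_A,\Sigma_B,\Sigma_C)$, except that $(I_s,\Sigma,I_s)$ stands in place of $(S_A,S_B,S_C)$.

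\emph{Step 4: scaling.}
For real $\tau>0$, the functions
\[
\alpha=\frac1{\sqrt{(1+\tau^2)(2+\tau^2)}},\qquad
\beta=\frac{\tau}{\sqrt{1+\tau^2}},\qquad
\gamma=\frac1{\sqrt{2+\tau^2}}
\]
take values in $(0,1)$ and satisfy $\alpha^2+\beta^2+\gamma^2=1$, $\alpha/(\beta\gamma)=1/\tau$, and $\alpha',\gamma'<0<\beta'$. By \eqref{eq:f}, their values $\alpha_i,\beta_i,\gamma_i$ at $\tau_i$ satisfy \eqref{eq:abc}. Multiplying its row by $\beta_i/\tau_i$ and its column by $\gamma_i$ turns the summand $(1,\tau_i,1)$ into $(\alpha_i,\beta_i,\gamma_i)$.
\end{proof}

\begin{remark}
The size $m_1\times n_1$ is the largest possible. Indeed, in any decomposition of the form \eqref{eq:main}, the matrix $(\Sigma_A,\Sigma_B)_\st$ has full row rank, so it has at most $\Arank(A,B)$ rows. The same reasoning applies to columns.
\end{remark}

If the infinitesimal rows and columns are kept, the transformation matrices are nonsingular.

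\begin{theorem}[RSVD with nonsingular factors]\label{thm:nonsing}
In the setting of Theorem~\ref{thm:main}, there are nonsingular $P,Q$ and unitary $U,V$ such that
\[
PAQ=\begin{pmatrix}\Sigma_A&A_{12}\epsilon\\ A_{21}\epsilon&\diag(D,0)\epsilon\end{pmatrix},\qquad
PBU=\begin{pmatrix}\Sigma_B\\ \se\end{pmatrix},\qquad VCQ=(\Sigma_C,\ \se).
\]
Here $\Sigma_A,\Sigma_B,\Sigma_C$ are as before, $D$ is real and positive, $A_{12}$ vanishes outside its last $t+\hat t$ rows, and $A_{21}$ vanishes outside its last $t+\hat s$ columns.
\end{theorem}

\begin{proof}
In Step 1 take $\diag(P',I)P_0$ and $Q_0\diag(Q',I)$ instead. This gives \eqref{eq:border} with $(\Sigma_A,\Sigma_B,\Sigma_C)$ in place of $(A',B',C')$. Use the nonsingular leading block of $\Sigma_A$, of order $j+k+l+r+s$, to clear the border entries in its rows and columns. The multipliers are infinitesimal, so only the border changes, and it stays infinitesimal. Finish with the quaternion SVD of the lower right corner.
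\end{proof}

\begin{remark}
In \cite[Theorem 4.2]{LMW} the blocks $A_{12}$ and $A_{21}$ are asserted to be zero. Example~\ref{ex:counter} shows that neither can be omitted in general. On the other hand, if $\rank(A,B)=m_1$ and $\rank\binom AC=n_1$, then the whole border in \eqref{eq:border} is zero, and \eqref{eq:main} itself holds with nonsingular $P$ and $Q$.
\end{remark}

\section{Product-product SVD of a dual quaternion matrix triplet}\label{sec:ppsvd}

The PPSVD displays the appreciable singular values of a product $ABC$ by transforming the three factors separately. The next theorem is \cite[Theorem 5.1]{LMW}, with four of the infinitesimal blocks allowed there in the third factor shown to be zero. Its proof uses only Sections~\ref{sec:pre} and~\ref{sec:svd}.

\begin{theorem}[PPSVD]\label{thm:pp}
Let $A\in\DQ^{m\times n}$, $B\in\DQ^{n\times p}$ and $C\in\DQ^{p\times q}$. There are unitary $U,V$ and nonsingular $P,Q$ such that $U^*AP=\diag(I_i,\se)$ and
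\[
P^{-1}BQ=\begin{pmatrix}I_j&0&0\\0&\se&\se\\0&I_k&\se\\0&0&\se\end{pmatrix},\qquad
Q^{-1}CV=\begin{pmatrix}\Sigma&0&0&0\\0&\se&\se&\se\\0&I_s&0&0\\0&0&0&\se\\0&0&I_t&0\\0&0&0&\se\end{pmatrix}.
\]
The block rows have heights $j,\,i-j,\,k,\,n-i-k$ and $r,\,j-r,\,s,\,k-s,\,t,\,p-j-k-t$, respectively. Here $r=\Arank(ABC)$, and the positive matrix $\Sigma$ lists the appreciable singular values of $ABC$ in nonincreasing order.
\end{theorem}

\begin{proof}
We transform the matrices in place. Each row operation on a factor is compensated by the inverse column operation on the preceding factor, and conversely.

By \eqref{eq:smith} we may assume $A^*A=J_i$. By \eqref{eq:inv}, this persists under row operations on $B$ from $\mathcal L_i$. Lemma~\ref{lem:stair} and a scaling of the first $j$ columns give
\begin{equation}\label{eq:B}
B=\begin{pmatrix}I_j&0&0\\0&\se&\se\\0&I_k&0\\0&0&\se\end{pmatrix}.
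\end{equation}

Next apply Lemma~\ref{lem:stair} to $C$, with $j$ in place of $i$; this produces $\Sigma$. Apply it again to the lower right block, of height $p-j$, with $k$ in place of $i$. After its first $s$ rows are scaled, that block has the shape \eqref{eq:B} with $I_s,I_t$ in place of $I_j,I_k$. Clear the infinitesimal block above $I_t$ by row operations. Now $C$ has the required form.

The product $L$ of these row operations lies in $\mathcal L_j$, and $L_\st$ is block lower triangular for the partition $(j,\,k,\,p-j-k)$. The same holds for $L^{-1}$. So \eqref{eq:B} has become
\[
BL^{-1}=\begin{pmatrix}W&0&0\\ \se&\se&\se\\ \star&T&\se\\ \se&\se&\se\end{pmatrix},
\]
with $W$ unitary and $T$ nonsingular. The first $i$ rows form a matrix $M$ with $M^*M=J_j$, so by Lemma~\ref{lem:gram} a unitary change of these rows makes them $\diag(I_j,\se)$. Clear the entries below $I_j$, multiply the third block row by $T^{-1}$, and clear the entries below $I_k$. Now $B$ has the required form. These operations lie in $\mathcal L_i$ and do not affect $C$. Thus $A^*A=J_i$ still holds, and Lemma~\ref{lem:gram} supplies $U$.

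Multiplying the three forms gives $U^*ABCV=\diag(\Sigma,\se)$. The quaternion SVD of the last block completes this to an SVD of $ABC$, which identifies $\Sigma$ and $r$.
\end{proof}

\section{Two examples}\label{sec:ex}

The first example traces the three eliminations of Step 2. The second shows why Theorem~\ref{thm:nonsing} needs its off-diagonal blocks.

\begin{example}
With the quaternion units $\mathbf i,\mathbf j,\mathbf k$, let
\[
A=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad
B=\begin{pmatrix}1&\mathbf i\\0&1\end{pmatrix},\qquad
C=\begin{pmatrix}1&0\\ \mathbf j&1\end{pmatrix}.
\]
The eliminations produce, in turn, the triplets
\begin{align*}
\text{(a)}\quad&\begin{pmatrix}1+\mathbf k\epsilon&-\mathbf i\epsilon\\-\mathbf j\epsilon&\epsilon\end{pmatrix},&&
\begin{pmatrix}1&0\\0&1\end{pmatrix},&&\begin{pmatrix}1&0\\0&1\end{pmatrix};\\
\text{(b)}\quad&\begin{pmatrix}1+\mathbf k\epsilon&0\\0&\epsilon\end{pmatrix},&&
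\begin{pmatrix}1&0\\ \mathbf j\epsilon&1\end{pmatrix},&&\begin{pmatrix}1&\mathbf i\epsilon\\0&1\end{pmatrix};\\
\text{(c)}\quad&\begin{pmatrix}1+\mathbf k\epsilon&0\\0&\epsilon\end{pmatrix},&&
\begin{pmatrix}1&\mathbf j\epsilon\\ \mathbf j\epsilon&1\end{pmatrix},&&\begin{pmatrix}1&\mathbf i\epsilon\\ \mathbf i\epsilon&1\end{pmatrix}.
\end{align*}
In (c) the last two matrices are unitary, as is the scalar $1+\mathbf k\epsilon$. So the triplet is equivalent to $(1,1,1)\oplus(\epsilon,1,1)$. Step 4 with $\tau_1=1$ gives
\[
\Sigma_A=\diag(1/\sqrt6,\ \epsilon),\qquad \Sigma_B=\diag(1/\sqrt2,\ 1),\qquad \Sigma_C=\diag(1/\sqrt3,\ 1).
\]
\end{example}

\begin{example}\label{ex:counter}
Take the $1\times1$ triplet $(A,B,C)=(\epsilon,1,0)$. Suppose it had the form in Theorem~\ref{thm:nonsing} with $A_{12}=0$, for any choice of block sizes. Since $PBU$ is appreciable, $\Sigma_B$ has one row, and hence so does $\Sigma_A$. The entry $PAQ$ is nonzero and infinitesimal, so it must be $\widetilde S_A\epsilon$, and $t=1$. But then $\Sigma_C$ contains an entry $1$, whereas $VCQ=0$. This contradiction disproves \cite[Theorem 4.2]{LMW} as printed. Symmetrically, the triplet $(\epsilon,0,1)$ requires $A_{21}\ne0$.
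\end{example}

\section{Conclusions}\label{sec:con}

Apart from an infinitesimal border, every dual quaternion triplet is equivalent to a direct sum $(I,B_0,C_0)\oplus(E\epsilon,I,I)$, and three block eliminations exhibit the splitting. The RSVD then follows from ordinary SVDs and the invariance of one Gram matrix, and the same invariance yields the PPSVD. The border can be discarded by singular factors, as in Theorem~\ref{thm:main}, or retained, as in Theorem~\ref{thm:nonsing}. These are existence results; we have not addressed uniqueness or numerical stability.

\end{document}
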